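\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=.8in]{geometry}
\usepackage{parskip}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\done}{\hfill$\square$}
\DeclareMathOperator{\NAND}{NAND}

\title{On Infinite Sequences the Circuit Prior Becomes a Formula Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The circuit prior of Wyeth and Sturtivant \cite{WS} generates a string of length $n$ by drawing a size from a distribution $\nu_n$, and then a random NAND circuit of that size. We ask which infinite sequences can be learned by a limit of these priors when the $\nu_n$ may be chosen freely. Counting circuits as gate-by-gate constructions, we determine every limit. They are mixtures of constant sequences, independent coin flips with bias $(\sqrt5-1)/2$, and a one-parameter family of measures arising from circuits with $\Theta((\lg n)^{3+\sqrt5})$ gates. Every nontrivial limit satisfies a coding theorem, with polynomial losses, in which the complexity measure is \emph{formula} size. Such a limit has polylogarithmic log loss on exactly the sequences whose bits are computed from their indices in nonuniform $\mathsf{NC}^1$. Hence some limit learns all sequences with small circuits if and only if $\mathsf{P/poly}$ equals nonuniform $\mathsf{NC}^1$.
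\end{abstract}

\section{Introduction}

Solomonoff's prior \cite{Sol} predicts a sequence without knowing its length. The circuit prior of Wyeth and Sturtivant \cite{WS} gives up this feature, since there is a separate measure $\mu_n$ for each length $n$. Its authors report that their attempts to let $n\to\infty$ produced only trivial measures, and they ask for a family with a useful limit.

Behind the existence problem lies another question: \emph{would a limit still favor the sequences that have small circuits?} With a geometric distribution on sizes, $\mu_n$ has total log loss $(\lg n)^{O(1)}$ on every string computed by $(\lg n)^{O(1)}$ gates. One might expect a good choice of size distributions to carry this guarantee over to infinite sequences.

We show that no choice does so, unless all polynomial size circuits have polynomial size formulas. Nontrivial limits exist, and they all learn the same sequences, namely those with small formulas. Informally, the gates near the output have so many earlier gates to choose from that they stop sharing work.

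Section \ref{Defs} fixes the model. In section \ref{Limits} we classify the limits (theorem \ref{Classification}). In section \ref{Prediction} we bound the errors of the minimum index complexity predictor on the new measures (theorem \ref{Typical}), prove a coding theorem for all limits (theorem \ref{Coding}), and identify the learnable sequences (theorem \ref{Learnable}). The appendix contains one deferred proof and a glossary.

\section{Background}

\subsection{Random formulas}

Lefmann and Savick\'y \cite{LS} showed that a large uniformly random AND/OR formula on $k$ variables computes a nonconstant function of formula size $L$ with probability between $\exp(-O(L\log k))$ and $\exp(-\Omega(L/k^3))$. The upper bound was improved in \cite{CFGG,BM}. These are the closest precedents for our coding theorem. There the random object is a formula by definition. Here it is a circuit, and its size distribution is arbitrary.

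For AND/OR formulas shaped like binary search trees, the limit is supported on the constant functions \cite{CGM,BM}. For suitable other gates, deep layered constructions converge to independent bits \cite{Sav,MLS}. Our measures lie between these two kinds of behavior.

The golden ratio is the familiar critical bias of NAND trees, as in Valiant's formulas for majority \cite{Val}. We rescale near an unstable fixed point, an idea used for the values of minimax trees in \cite{ADN,MS}.

\subsection{Random circuits}

Our circuits have the random recursive dag as their underlying graph. Janson \cite{Jan} reviews the work on this graph and shows that it resembles a Yule tree near the output. Broutin and Mailler \cite{BM} mention the functions computed by dags as a direction for study. We know of no earlier description of the limits of the circuit prior.

Several of our tools are classical. These include comparing urns with birth processes \cite{AK}, solving a quadratic evolution equation by random trees \cite{McK}, following the spread of a disagreement between two inputs \cite{DP}, and combining weak approximations by minimax and majority \cite{GHR,Fre}.

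\section{Definitions} \label{Defs}

Let $\B=\{0,1\}$ and $n=2^m$. A circuit of size $g$ has vertices $1,\dots,m+g$. The first $m$ are the inputs $z_1,\dots,z_m$. Each later vertex is the NAND of an ordered pair of earlier vertices, possibly equal, and one vertex is the output. There are $(g+m)\prod_{i=0}^{g-1}(i+m)^2$ such circuits.

These are the constructions enumerated in the appendix of \cite{WS}, and we count each one once. In \cite{WS} this enumeration serves as an upper bound, and the theorems there do not depend on whether isomorphic constructions are identified. Our theorems are proved only for the convention just stated.

A circuit computes the string whose bit $j$, for $0\le j<n$, is the output on the binary digits of $j$, with $z_1$ least significant. Let $\mu_{m,g}$ be the law of this string for a uniform circuit of size $g$. The circuit prior with size distribution $\nu_n$ is
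\[
\mu_n=\sum_g\nu_n(g)\,\mu_{m,g}.
\]
We pad strings with zeros to obtain measures on $\B^{\mathbb N}$, and say that measures converge if the probability of every finite prefix converges. A \emph{limit prior} is a limit of $\mu_n$ along some sequence $n\to\infty$, for any choice of the $\nu_n$.

We identify strings of length $2^k$ with the set $F_k$ of functions $\B^k\to\B$. Taking a prefix of this length amounts to setting $z_{k+1},z_{k+2},\dots$ to $0$. As in \cite{WS}, a string $x\in\{0,1,*\}^{2^k}$ is a partial function, identified with the set of its completions. Thus $\mu(x)$ is the probability that the first $2^k$ bits match $x$.

The index complexity $I(x)$ is the least size of a circuit consistent with $x$. The formula size $L(x)$ is the least number of occurrences of literals in an AND/OR formula consistent with $x$, with constants free. Note that $L(\neg u)=L(u)$ and $L(\NAND(u,v))\le L(u)+L(v)$.

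Three constants recur:
\[
p=\frac{\sqrt5-1}{2},\qquad \gamma=\sqrt5-2,\qquad \kappa=(1+p^2)^{-2}.
\]
They satisfy $p^2=1-p$, $\gamma=2p-1=1-2p^2=p(1-p)$, and $1/\gamma=2+\sqrt5$. For bits $u,v$ we have
\begin{equation}\label{centered}
\NAND(u,v)-p=-p(u-p)-p(v-p)-(u-p)(v-p).
\end{equation}

\section{Limits of the Circuit Prior} \label{Limits}

In this section $k$ is fixed, and implied constants may depend on it. Laws on $F_k$ are vectors with the $\ell^1$ norm.

\subsection{The Measures $P_\tau$}

Let $Q(\rho,\rho')$ be the law of $\NAND(u,v)$ for independent $u\sim\rho$ and $v\sim\rho'$, extended bilinearly. Adding gates to a circuit will approximately follow the flow $\Phi_t$ of
\[
\dot\rho=Q(\rho,\rho)-\rho .
\]
This flow is described by a \emph{Yule tree}. A node of age $a$ draws an independent exponential waiting time $E$ of mean one. If $E\ge a$ it is a leaf, and otherwise it has two children of age $a-E$. Put independent samples of $\rho$ at the leaves and NAND gates at the other nodes. Conditioning on the first waiting time shows that a root of age $t$ computes a function with law $\Phi_t(\rho)$.

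Under $\Phi_t(\rho)$, the probability $a_t$ of the value $1$ at a given point satisfies
\begin{equation}\label{marginal}
\dot a=1-a-a^2=-(a-p)(a+1+p).
\end{equation}
In particular $|a_t-p|\le e^{-t}$.

\begin{lemma}\label{Derivatives}
For every law $\rho$ and every vector $h$ of total mass zero,
\[
\|d\Phi_t(\rho)h\|=O(e^{\gamma t}\|h\|),\qquad \|d^2\Phi_t(\rho)[h,h]\|=O(e^{2\gamma t}\|h\|^2).
\]
\end{lemma}

Proof: For the first bound it suffices to take $h$ to be a difference of two point masses. Given the tree, the law at the root is multilinear in the laws at the leaves. The derivative is therefore the expected sum, over leaves, of the effect of changing that leaf. A change reaches the root at $y\in\B^k$ only if every sibling along its path has value $1$ at $y$. The expected number $J(t)$ of such leaves satisfies $\dot J=(2a_t-1)J$ and $J(0)=1$, so $J(t)\le e^{2+\gamma t}$. Now sum over $y$.

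For the second bound put $h_s=d\Phi_s(\rho)h$. Variation of constants gives
\[
d^2\Phi_t(\rho)[h,h]=\int_0^t d\Phi_{t-s}(\Phi_s(\rho))\,2Q(h_s,h_s)\,ds .
\]
Since $Q(h_s,h_s)$ has mass zero, the integrand is $O(e^{\gamma(t-s)}e^{2\gamma s}\|h\|^2)$. \done

The law $\Psi_0=p\delta_1+(1-p)\delta_0$ on constant functions is a fixed point of the flow. Our measures come from trajectories leaving it. Write $\neg h$ for the image of a vector $h$ under negation of functions. For weights $w\in[0,\infty)^k$, put $|w|=\sum_iw_i$ and
\[
H(w)=\tfrac12\sum_iw_i(\delta_{z_i}+\delta_{\neg z_i}-\delta_0-\delta_1).
\]

\begin{lemma}\label{Unstable}
The limit $\Psi(w)=\lim_{T\to\infty}\Phi_T(\Psi_0+e^{-\gamma T}H(w))$ exists and is continuous in $w$. Moreover, suppose that $T_j\to\infty$, that $\rho_j=\Psi_0+e^{-\gamma T_j}h_j$ are laws with $h_j$ bounded, and that $(h_j+\neg h_j)/2\to H(w)$. Then $\Phi_{T_j}(\rho_j)\to\Psi(w)$.
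\end{lemma}

Proof: On vectors of mass zero, the linearized equation at $\Psi_0$ is $\dot h=2p\,\neg h-h$. It has eigenvalue $\gamma$ where $\neg h=h$, and eigenvalue $-\sqrt5$ where $\neg h=-h$. Fix $T$ large enough that $\Psi_0+e^{-\gamma T}H(w)$ is a law. By Taylor's theorem and lemma \ref{Derivatives}, as $j\to\infty$,
\[
\Phi_{T_j-T}(\rho_j)=\Psi_0+e^{-\gamma T}H(w)+o(1)+O(e^{-2\gamma T}).
\]
Applying $\Phi_T$ gives
\[
\limsup_j\big\|\Phi_{T_j}(\rho_j)-\Phi_T(\Psi_0+e^{-\gamma T}H(w))\big\|=O(e^{-\gamma T}).
\]
So both limits exist and agree. Lemma \ref{Derivatives} also gives $\|\Psi(w)-\Psi(w')\|=O(\|H(w)-H(w')\|)$. \done

A random function $u\sim\Psi(w)$ has the following properties.
\begin{itemize}
\item[(a)] $\E u(y)=p$ for every $y$, and $\Phi_t(\Psi(w))=\Psi(e^{\gamma t}w)$.
\item[(b)] If some variables are fixed to any values, the restriction of $u$ has law $\Psi(w')$, where $w'$ lists the remaining weights.
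\item[(c)] If $\Delta=\sum_{i:\,y_i\ne y'_i}w_i$, then
\[
\Pr(u(y)\ne u(y'))=\frac{2\gamma\Delta}{2\gamma+\Delta},\qquad \operatorname{Cov}(u(y),u(y'))=\frac{2\gamma^2}{2\gamma+\Delta}.
\]
In particular the covariance lies in $[0,1/10]$ when $\Delta\ge1$.
\end{itemize}
Property (a) follows from \eqref{marginal} and the definition. Property (b) holds for the starting laws, and restriction commutes with NAND. For (c), equation \eqref{centered} shows that a gate turns covariances $c_1,c_2$ into $p^2(c_1+c_2)+c_1c_2$. Along the flow, the disagreement probability $d=2(\gamma-c)$ therefore solves the logistic equation $\dot d=d(\gamma-d/2)$. Solving it with $d(0)=e^{-\gamma T}\Delta$ gives (c).

Large weights produce independence. We need a quantitative form of this fact, which is proved in section \ref{MixProof}. Put $D(s)=\lceil 2\ln s/\ln 1.0005\rceil$.

\begin{lemma}\label{Mixing}
Let $s\ge2$, and let $S$ be a set of at most $s$ points. Consider a finite NAND tree with independent random functions at its leaves. Suppose each has mean $p$ at every point of $S$ and covariance in $[0,1/10]$ at distinct points of $S$. If every leaf has depth at least $D(s)$, then the root takes each pattern on $S$ with $1\pm1/s$ times the probability of that pattern under independent Bernoulli$(p)$ bits.
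\end{lemma}

A sum of $d+1$ waiting times exceeds $a$ with probability at most $2^{d+1}e^{-a/2}$. Summing over the $2^d$ positions at each depth $d<D$ gives
\begin{equation}\label{shallow}
\Pr(\text{a node of age $a$ has a leaf fewer than $D$ steps below it})\le4^De^{-a/2}.
\end{equation}
Let $\Psi_\infty$ be the law of independent Bernoulli$(p)$ values. Then $\Psi(w)\to\Psi_\infty$ as $\min_iw_i\to\infty$. To see this, write $\Psi(w)=\Phi_T(\Psi(e^{-\gamma T}w))$ with $e^{\gamma T}=\min_iw_i$, and apply (c), \eqref{shallow} and lemma \ref{Mixing}.

Now let $W_1,W_2,\dots$ be independent exponential variables of mean one. For $0\le\tau<\infty$, define $P_\tau$ on $\B^{\mathbb N}$ by giving its first $2^k$ bits the law
\[
\E\,\Psi(\tau W_1,\dots,\tau W_k).
\]
These laws are consistent by (b). Let $P_\infty$ be the law of independent Bernoulli$(p)$ bits. We have shown that $\tau\mapsto P_\tau$ is continuous on $[0,\infty]$.

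\subsection{Classification}

\begin{theorem}\label{Classification}
Let $m\to\infty$ and $\kappa\,(g/m^{3+\sqrt5})^\gamma\to\tau$. If $0<\tau\le\infty$, then $\mu_{m,g}\to P_\tau$. If $\tau=0$, every limit point of $\mu_{m,g}$ is a mixture of $\delta_{000\cdots}$ and $P_0$. The limit priors are exactly the measures
\begin{equation}\label{mixture}
\theta\,\delta_{000\cdots}+(1-\theta)\int_{[0,\infty]}P_\tau\,d\xi(\tau),
\end{equation}
where $0\le\theta\le1$ and $\xi$ is a probability measure.
\end{theorem}

Proof: Restrict every vertex to the first $k$ variables, and imagine adding gates forever. For $N\ge m$, let $X_N$ be the empirical law of the functions at the first $N$ vertices. The next function has conditional law $Q(X_N,X_N)$, and the prefix of the output has law $\E X_{m+g}$. We write $O_P$ and $o_P$ for bounds in probability as $m\to\infty$.

\emph{Step 1: basic estimates and the case $\tau=0$.} Let $a_N(y)$ be the fraction of these $N$ vertices with value $1$ at $y$. The conditional mean of $a_{N+1}(y)$ is $f_N(a_N(y))$, where
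\[
f_N(a)=a+\frac{1-a-a^2}{N+1}.
\]
This map is concave, fixes $p$, and has derivative in $[0,N/(N+1)]$ on $[0,1]$. Let $\bar a_N(y)$ be its deterministic iterates from $a_m(y)$. Then $N^2\E(a_N-\bar a_N)^2$ increases by at most $1$ per step, so
\begin{equation}\label{density}
\E|a_N(y)-\bar a_N(y)|\le N^{-1/2},\qquad|\bar a_N(y)-p|\le m/N.
\end{equation}
In particular $\sum_{N\ge m}|a_N(y)-p|/N=O_P(1)$. Since $a_m(0)=0$, Jensen's inequality also gives $\E a_N(0)\le p$.

Let $Y_N^y$ count the vertices whose values at $0$ and $y$ differ. If $c$ is the fraction equal to $1$ at both points, the next vertex is counted with probability
\[
a_N(0)^2+a_N(y)^2-2c^2\le(a_N(0)+a_N(y))\,Y_N^y/N.
\]
Thus $Y_N^y/\prod_{j=m}^{N-1}(1+(a_j(0)+a_j(y))/j)$ is a nonnegative supermartingale starting at a value at most $k$. By the maximal inequality and a sum over $y$, the number $Y_N$ of nonconstant vertices satisfies
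\begin{equation}\label{growth}
\sup_{N\ge m}Y_N\,(m/N)^{2p}=O_P(1).
\end{equation}
Hence $Y_N/N=O_P((N/m)^\gamma/m)$. Together with $\E a_N(0)\le p$, this settles $\tau=0$.

\emph{Step 2: the first $m^2$ vertices.} Let $\alpha$ solve \eqref{marginal} with $\alpha(0)=0$, and put $\Gamma(t)=\exp(2\int_0^t\alpha)$. Since
\[
\int_0^\infty(p-\alpha(t))\,dt=\int_0^p\frac{da}{a+1+p}=\ln(1+p^2),
\]
the ratio $\Gamma(t)/e^{2pt}$ decreases to $\kappa$.

The sequence $\alpha(\ln(N/m))$ obeys the recursion for $\bar a_N(0)$ up to errors $O(N^{-2})$. By the derivative bound on $f_N$, the two differ by $O(\ln(N/m)/N)$. Let $b_N$ be the fraction of vertices computing the constant $1$, so that $|b_N-a_N(0)|\le Y_N/N$. Then \eqref{density} and \eqref{growth} give
\begin{equation}\label{rates}
\sum_{N=m}^{m^2}\frac{|b_N-\alpha(\ln(N/m))|}{N}=o_P(1).
\end{equation}
Consequently $\Gamma_N:=\prod_{j=m}^{N-1}(1+2b_j/j)$ equals $(1+o_P(1))\Gamma(\ln(N/m))$, uniformly for $N\le m^2$.

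For $1\le i\le k$, let $Z_N^i$ count the vertices computing $z_i$ or $\neg z_i$. Let $Z_N^0$ count the other nonconstant vertices. A nonconstant gate either negates a nonconstant parent, its other parent being $1$, or has two nonconstant parents. So $Z_N^i$ increases with conditional probability
\[
2b_NZ_N^i/N+e_N^i,\qquad0\le e_N^i\le(Y_N/N)^2.
\]

Fix an integer $A$. On $m\le N<Am$, compare these counts with independent chains that start at the same values and move from $Z$ to $Z+1$ with probability $\min(1,2\alpha(\ln(N/m))Z/N)$. By \eqref{growth} and \eqref{rates}, the differences in transition probabilities sum to $o_P(1)$. The processes can therefore be coupled to agree with probability tending to one. In the time $t=\ln(N/m)$, the comparison chains converge to pure birth processes with rate $2\alpha(t)$ per individual. So $Z^0_{Am}\to0$ in probability, and $Z^1_{Am},\dots,Z^k_{Am}$ converge in law to independent geometric variables of mean $\Gamma(\ln A)$. Divided by their mean, these tend to $W_1,\dots,W_k$ as $A\to\infty$.

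On $Am\le N<m^2$, the increments of $Z_N^i/\Gamma_N$ have conditional means $e_N^i/\Gamma_{N+1}$ and conditional variances at most $3Y_N/(N\Gamma_{N+1}^2)$. By \eqref{growth}, the means sum to $O_P(m^{\gamma-1})$ and the variances to $O_P(A^{-2p})$, uniformly in $A$. Stop the martingale part before its summed variance exceeds $A^{-p}$, and apply Chebyshev's inequality. The total change then tends to zero in probability as first $m$ and then $A$ tend to infinity. Therefore
\[
m^{-2p}(Z^0_{m^2},Z^1_{m^2},\dots,Z^k_{m^2})\Rightarrow\kappa\,(0,W_1,\dots,W_k).
\]
Also $a_{m^2}(0)-p=O_P(1/m)$ by \eqref{density}. It follows that
\begin{equation}\label{seed}
h=m^{1-\gamma}(X_{m^2}-\Psi_0)\ \text{ is tight},\qquad(h+\neg h)/2\Rightarrow\kappa H(W).
\end{equation}
Here the coefficients of $\delta_0$ and $\delta_1$ in $(h+\neg h)/2$ are determined by symmetry and total mass zero.

\emph{Step 3: the case $0<\tau<\infty$.} Put $t_N=\sum_{j=N+1}^{m+g}1/j$. Then $e^{\gamma t_{m^2}}\sim m^{1-\gamma}\tau/\kappa$. For bounded martingale differences $\zeta_N$, we have
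\[
X_{N+1}=\Phi_{1/(N+1)}(X_N)+\zeta_{N+1}/(N+1)+O(N^{-2}).
\]
Expand $\Phi_{t_{N+1}}$ around the first term on the right. By lemma \ref{Derivatives}, the increment $\Phi_{t_{N+1}}(X_{N+1})-\Phi_{t_N}(X_N)$ is a martingale difference of size $O(e^{\gamma t_N}/N)$ plus an error $O(e^{2\gamma t_N}/N^2)$. Moreover,
\[
\sum_{N=m^2}^{m+g}\frac{e^{2\gamma t_N}}{N^2}=O\Big(\Big(\frac{m+g}{m^2}\Big)^{2\gamma}m^{-2}\Big)=O(m^{-2\gamma}).
\]
Hence $\E\|X_{m+g}-\Phi_{t_{m^2}}(X_{m^2})\|=O(m^{-\gamma})$. Apply lemma \ref{Unstable} to \eqref{seed}, using the Skorokhod representation along subsequences. This gives $X_{m+g}\Rightarrow\Psi(\tau W)$, and so $\mu_{m,g}\to P_\tau$.

\emph{Step 4: the case $\tau=\infty$.} For nonempty $S\subseteq\B^k$, put $\hat\rho(S)=\E_{u\sim\rho}\prod_{y\in S}(u(y)-p)$. These are affine coordinates on laws, and they vanish at $\Psi_\infty$. Let $V(\rho)=\sum_S\hat\rho(S)^2$. By \eqref{centered}, passing from $\rho$ to $Q(\rho,\rho)$ changes coordinate $S$ by
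\[
(2(-p)^{|S|}-1)\hat\rho(S)+O(V(\rho)).
\]
Each linear coefficient is at most $-\gamma$. So for small $\varepsilon>0$, the conditional mean of $V(X_{N+1})$ is at most $V(X_N)+O(N^{-2})$ whenever $V(X_N)\le\varepsilon$. Optional stopping gives
\[
\Pr\Big(\sup_{N\ge N_0}V(X_N)>\varepsilon\Big)\le\frac{\E V(X_{N_0})+O(1/N_0)}{\varepsilon}.
\]
Choose $N_0$ to correspond to a finite parameter $\tau_0$. By step 3, $\E V(X_{N_0})\to\E V(\Psi(\tau_0W))$, which tends to zero as $\tau_0\to\infty$. Thus $X_{m+g}\to\Psi_\infty$ in probability.

\emph{Step 5: mixtures.} The set $\mathcal M$ of measures \eqref{mixture} is convex, and it is compact because $P_\tau$ is continuous in $\tau$. Metrize convergence by summing the $\ell^1$ distances on prefixes of length $2^k$ with weights $2^{-k}$. Steps 1--4, applied along subsequences, give $\sup_g\operatorname{dist}(\mu_{m,g},\mathcal M)\to0$. By convexity, $\operatorname{dist}(\mu_n,\mathcal M)\to0$ for all choices of $\nu_n$.

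Conversely, $g=0$ gives $\delta_{000\cdots}$, $g=m^2$ gives $P_0$, and $g=2^m$ gives $P_\infty$. The size $g=\lceil(\tau/\kappa)^{1/\gamma}m^{3+\sqrt5}\rceil$ gives each remaining $P_\tau$. Mixing these choices yields \eqref{mixture} by dominated convergence. \done

Call a limit prior \emph{trivial} if it is a mixture of the two constant sequences and $P_\infty$. For a sequence $\omega$ drawn from a trivial prior, $\Pr(\omega_0\ne\omega_3)=\Pr(\omega_0\ne\omega_1)$. By (c), the left side is strictly larger under $P_\tau$ for $0<\tau<\infty$. So \eqref{mixture} is nontrivial exactly when it gives positive weight to $0<\tau<\infty$.

\section{Effectiveness of Prediction in the Limit} \label{Prediction}

From now on, implied constants do not depend on $k$.

\subsection{Formula Size at a Fixed Scale}

Put $\eta=\gamma/(2e)$ and $\sigma(w)=\max(1,|w|/\eta)^{1/\gamma}$.

\begin{lemma}\label{Small}
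If $u\sim\Psi(w)$, then $\E\exp(L(u)/\sigma(w))\le2$. If $|w|\le\eta$, each constant function has probability at least $1/7$, and each of $z_i,\neg z_i$ has probability at least $w_i/(2e^2)$.
\end{lemma}

Proof: The case $w=0$ is immediate. Suppose $0<|w|\le\eta$. Let $\rho_t=\Phi_t(\Psi_0+e^{-\gamma T}H(w))$, and put
\[
G(t)=\sum_{u\text{ nonconstant}}\rho_t(u)e^{L(u)}.
\]
The constant $1$ has probability $\rho_t(1)\le p$. The two ways of forming a nonconstant gate give $\dot G\le2pG+G^2-G=\gamma G+G^2$, with $G(0)=e|w|e^{-\gamma T}$. Integrating gives $e^{\gamma t}/G(t)\ge1/G(0)-e^{\gamma t}/\gamma$, so
\[
G(t)\le\gamma e^{-\gamma(T-t)}\qquad(0\le t\le T).
\]
Each constant therefore has probability at least $1-p-\gamma>1/7$, and $\rho_t(1)\ge p-\gamma e^{-\gamma(T-t)}$. The literals $z_i,\neg z_i$ have a common probability $r(t)$ by symmetry, and $\dot r\ge(2\rho_t(1)-1)r$. Hence $r(T)\ge w_i/(2e^2)$. Letting $T\to\infty$ proves the second assertion, along with $\E(e^{L(u)}-1)\le\gamma<1/2$.

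For general $w$, let $T=\ln\sigma(w)$. Let $G_1(t)$ be the mean of $e^{L/\sigma(w)}-1$ under $\Phi_t(\Psi(e^{-\gamma T}w))$. Convexity and the first part give $G_1(0)\le e^{-T}/2$. Subadditivity of $L$ gives $\dot G_1\le G_1+G_1^2$. Integrating as before yields $G_1(T)\le1$. \done

The minimum index complexity predictor (MIP) predicts using the smallest circuits consistent with the bits seen. It makes an \emph{error} when all of them are wrong. Each error increases the index complexity of the prefix, so it makes at most $I(x)$ errors on $x$ \cite[proof of theorem 1]{WS}.

\begin{theorem}\label{Typical}
Fix $0<\tau<\infty$ and let $\omega\sim P_\tau$. For $N=2^k$, the expected formula size of $\omega_{<N}$ and the expected number of MIP errors on it are both $O((\lg N)^{2+\sqrt5})$, with constants depending on $\tau$.
\end{theorem}

Proof: Lemma \ref{Small} and Jensen's inequality give $\E L(\omega_{<N})\le\E\sigma(\tau W_1,\dots,\tau W_k)=O(k^{1/\gamma})$. Converting a formula to NAND gates gives $I=O(L+1)$. \done

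\subsection{The Coding Theorem}

The bound in lemma \ref{Small} deteriorates as the weights grow, and a limit prior can put substantial mass on very large $\tau$. We now show that this does not help it to favor any particular string with large formulas.

\begin{theorem}\label{Coding}
There is an absolute constant $C$ such that, for every limit prior $\mu$, every $k\ge1$, and every $x\in\{0,1,*\}^{2^k}$,
\[
L(x)\le\Big(k+1+\lg\frac1{\mu(x)}\Big)^{C}.
\]
If $\mu$ is nontrivial, there is also a constant $C_\mu$, independent of $k$ and $x$, such that
\[
\lg\frac1{\mu(x)}\le C_\mu\,(L(x)+1)\lg(L(x)+k+1).
\]
\end{theorem}

For the first inequality we cut the Yule tree into a small skeleton, small subformulas, and subtrees that act as noise. We then replace the noise by constants. The weights may have very different magnitudes, so we treat one scale at a time.

Rename the variables so that $w_1\ge\dots\ge w_k$. A \emph{$j$-cell} is a subcube obtained by fixing $z_1,\dots,z_j$. Let $K_0$ be a sufficiently large absolute constant. For an integer $K\ge\max(k,K_0)$, put $s=K^4$ and $r=2(k+1)s$.

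\begin{lemma}\label{OneScale}
Suppose $\Psi(w)(x)\ge e^{-K}$ and $1\le j\le k$. Let $q$ be a distribution on the domain of $x$ that is supported on at most $r$ $j$-cells and gives each mass at most $1/s$. Then some formula of size $K^{O(1)}$ disagrees with $x$ with $q$-probability at most $1/4$.
\end{lemma}

Proof: Define $T$ by $e^{\gamma T}=\max(1,w_j)$, and put $w^\circ=e^{-\gamma T}w$. Sample $\Psi(w)$ using a Yule tree of age $T$ with leaves drawn from $\Psi(w^\circ)$. We have $w_i^\circ\le1$ for $i>j$. If $T>0$, we also have $w_i^\circ\ge1$ for $i\le j$.

Let $D=D(s)=O(\ln K)$. Call a node \emph{old} if its age is at least $8D$, and \emph{young} otherwise. Call it \emph{deep} if every leaf in its subtree is at least $D$ steps below it. Let $\mathcal A$ consist of the nodes that, together with all their ancestors, are old and not deep.

The non-leaves of $\mathcal A$ are the gates of a NAND formula, which we call the \emph{skeleton}. Its inputs are at most $|\mathcal A|+1$ nodes, which we call \emph{terminals}. If there are no gates, the root is the only terminal. Every terminal is a leaf, is young, or is both old and deep.

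\emph{The skeleton is small.} An \emph{end} is a node of $\mathcal A$ with no child in $\mathcal A$. From any node of $\mathcal A$, follow a shortest path down to a leaf. No node on this path is deep. Its last node in $\mathcal A$ is therefore a leaf or has a young child. Siblings have equal ages, so that node is an end. Hence $|\mathcal A|\le D\ell$ if there are $\ell$ ends.

There are at most $4^{D\ell}$ rooted subtrees of the infinite binary tree with between $1$ and $D\ell$ nodes. Fix one with $\ell$ ends, and condition on the waiting times of their proper ancestors. The subtrees at the ends are then independent. By \eqref{shallow}, all the ends are old and not deep with probability at most $(4^De^{-4D})^\ell$. So $\mathcal A$ has $\ell$ ends with probability at most $(16e^{-4})^{D\ell}\le e^{-\ell}$. Except with probability $e^{-2K}$, there are thus at most $M=2KD+1$ terminals, all at depth at most $M$.

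\emph{Leaves and young terminals have small formulas.} Consider a fixed position in the tree. Given that it holds a node of age $a<8D$, its function has law $\Psi(e^{\gamma a}w^\circ)$. Given that it holds a leaf, its function has law $\Psi(w^\circ)$. In either case, by (b), the restriction to a $j$-cell has law $\Psi(w')$ with $|w'|\le ke^{8\gamma D}=K^{O(1)}$.

Apply lemma \ref{Small} with a union bound over both cases, the $r$ cells, and the fewer than $2^{M+1}$ positions of depth at most $M$. For a suitable $L_0=K^{O(1)}$, all these restrictions have formula size at most $L_0$, except with probability $e^{-2K}$. Each such function then agrees on the support of $q$ with a formula of size at most $r(k+L_0)$.

\emph{The other terminals act as noise.} Condition on the tree and its ages, and suppose there are at most $M$ terminals. Their functions $u_i$ are independent. Extend the skeleton to a multilinear function $F$ on real inputs in $[0,1]$ by using $1-ab$ at each gate. Define
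\[
\operatorname{err}=\E_{y\sim q}\,\big|F(u_1(y),u_2(y),\dots)-x(y)\big|.
\]
Since $x(y)\in\B$, the expression being averaged is affine in each input of $F$.

Replace the old and deep terminals by the number $p$, one at a time. Replacing $u_i$ changes $\operatorname{err}$ by
\[
Z=\E_{y\sim q}\,c(y)(p-u_i(y)),
\]
where $|c|\le1$ and $c$ depends only on the other terminals. Condition on those as well.

The numbers $s\,q(\text{cell})$ lie in $[0,1]$ and sum to $s$. They therefore form a convex combination of zero-one vectors with $s$ ones. Sampling a point from each selected cell according to $q$ expresses $q$ as a mixture of uniform distributions on $s$-element sets that meet each cell at most once.

An old terminal exists only if $T>0$. So (c) and lemma \ref{Mixing} show that, on each such set, the law of $u_i$ is at most twice the product law. Hoeffding's lemma on each set, followed by Jensen's inequality for the mixture, gives $\E e^{tZ}\le2e^{t^2/(8s)}$. Consequently
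\[
\Pr\Big(Z>\frac1{4M}\Big)\le2e^{-s/(8M^2)}\le2e^{-2K},
\]
where we used $s=K^4$ and $M=O(K\ln K)$.

\emph{Assembling the formula.} All the exceptional events together have probability at most $(2M+2)e^{-2K}<e^{-K}$. Some outcome therefore avoids them and has a root consistent with $x$. For this outcome, $\operatorname{err}$ starts at $0$ and is at most $1/4$ after the replacements. By multilinearity, each inserted $p$ can be rounded to $0$ or $1$ without increasing it. Substituting the formulas for the remaining terminals gives size at most $Mr(k+L_0)$. \done

Proof of theorem \ref{Coding}: We begin with the first inequality. We may assume that $\mu(x)>0$ and that $x$ is inconsistent with the zero function. Theorem \ref{Classification} then gives $\mu(x)\le\sup_w\Psi(w)(x)$, since $\Psi_\infty$ is a limit of the $\Psi(w)$. Take $K=\max(k,K_0,\lceil\ln(1/\mu(x))\rceil+1)$, and choose $w$ with $\Psi(w)(x)\ge e^{-K}$.

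Let $q$ be any distribution on the domain of $x$. Call a cell \emph{heavy} if its mass exceeds $1/((k+1)s)$. For $1\le j\le k$, let $U_j$ be the union of the non-heavy $j$-cells inside heavy $(j-1)$-cells. Let $U_{k+1}$ be the set of heavy points. These sets partition $\B^k$, and each is a union of at most $r$ cells. One of them, say $U$, has mass at least $1/(k+1)$.

Under $q$ conditioned on $U$, some formula of size $K^{O(1)}$ has error at most $1/4$. For $U_{k+1}$ we use a table, and for the other sets we use lemma \ref{OneScale}. Outside $U$ we use the better of the two constants. Testing membership in $U$ takes at most $kr$ literals. This produces a formula of size $K^{O(1)}$ that agrees with $x$ with $q$-probability at least
\[
\frac12+\frac1{4(k+1)}.
\]
Since $q$ was arbitrary, the minimax theorem gives a distribution on such formulas that achieves this probability at every point of the domain. By Hoeffding's inequality and a union bound over $2^k$ points, the majority of some $O(k^3)$ of them is consistent with $x$. Majority has formulas of polynomial size \cite{Val}, so $L(x)\le K^{O(1)}$.

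For the second inequality, constants may depend on $\mu$. A nontrivial $\mu$ gives positive weight to some compact interval of $\tau$ in $(0,\infty)$. With probability at least $e^{-1}-1/10$, we have $\min_{i\le k}W_i\ge1/k$ and $\sum_{i\le k}W_i\le10k$. It suffices to bound $\Psi(w)(x)$ from below for these $w=\tau W$.

Put $t=\ln\sigma(w)$, so that $e^{\gamma t}=O(k)$. A root of age $t$ is a leaf with probability $e^{-t}$, and hence
\[
\Psi(e^{-\gamma}w)\ge e^{-t}\,\Psi(e^{-\gamma(t+1)}w).
\]
By lemma \ref{Small}, the left side gives every literal and constant probability $\Omega(k^{-2-1/\gamma})$.

Using $u\wedge v=\NAND(\NAND(u,v),1)$ and $u\vee v=\NAND(\neg u,\neg v)$, convert a smallest formula for $x$ to a NAND tree with $\ell\le2L(x)+1$ leaves, labeled by literals and constants. A Yule tree of age $1$ has $\ell$ leaves with probability $e^{-1}(1-e^{-1})^{\ell-1}$. Given this, its $(\ell-1)!$ splitting histories are equally likely, and at least one yields the required shape. Since $\Psi(w)=\Phi_1(\Psi(e^{-\gamma}w))$, we obtain
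\[
\Psi(w)(x)\ge\frac{(c\,k^{-2-1/\gamma})^\ell}{(\ell-1)!}
\]
for some $c>0$. Taking logarithms finishes the proof. \done

In particular, any two nontrivial limit priors assign polynomially related code lengths, up to terms polynomial in $k$. This is an invariance theorem for the choice of $\nu_n$.

\subsection{The Learnable Sequences}

The total log loss of Bayesian prediction with $\mu$ on the first $N$ bits of $\omega$ is $\lg(1/\mu(\omega_{<N}))$. Say that $\mu$ \emph{learns} $\omega$ if this is $O((\lg N)^c)$ for some $c$. Recall that nonuniform $\mathsf{NC}^1$ consists of the function families with polynomial size formulas \cite{Spi}.

\begin{theorem}\label{Learnable}
A nontrivial limit prior learns $\omega$ if and only if $L(\omega_{<2^k})$ is polynomially bounded in $k$. No limit prior learns any other sequence. There is a limit prior that learns every $\omega$ with $I(\omega_{<2^k})$ polynomially bounded if and only if $\mathsf{P/poly}$ equals nonuniform $\mathsf{NC}^1$.
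\end{theorem}

Proof: The loss is nondecreasing in $N$, so it suffices to consider $N=2^k$. The first two assertions then follow from theorem \ref{Coding}. If the two classes are equal, every nontrivial limit prior has the last property.

Conversely, suppose some limit prior has that property, and let $f_k\in F_k$ have polynomial size circuits. Put $\omega_0=0$ and $\omega_{2^k+j}=f_k(j)$ for $0\le j<2^k$. Then $I(\omega_{<2^k})$ is polynomially bounded, so $\omega$ is learned and its prefixes have polynomial size formulas. Each $f_k$ is a restriction of $\omega_{<2^{k+1}}$. \done

\section{Conclusion}

The circuit prior does extend to infinite sequences. It suffices to use $\lceil(\lg n)^{3+\sqrt5}\rceil$ gates, and the MIP then makes polylogarithmically many errors in expectation under the limit. Every nontrivial extension has the same inductive bias up to polynomial factors, and that bias is toward small formulas.

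The choice of gate matters here, even though it changes index complexity by only a constant factor. Suppose that uniformly wired gates are drawn from AND, OR and NOT, with AND and OR equally likely. For bits we have
\[
|(a\wedge b)-(a'\wedge b')|+|(a\vee b)-(a'\vee b')|\le|a-a'|+|b-b'|.
\]
So the expected fraction of vertices separating two points of $\B^k$ never increases. It starts at no more than $k/m$. For this basis, every limit is therefore supported on the two constant sequences, whatever the size distributions.

\section{Future Work}

The exponent $C$ obtained from our proof is large, and we have not tried to optimize it. It would be interesting to know whether $L(x)\le k^{O(1)}(1+\lg(1/\mu(x)))$ holds for every limit prior.

Counting circuits up to isomorphism gives a different distribution on graphs, which our proofs do not cover. We do not know whether its limits also measure formula size. Finally, theorem \ref{Classification} keeps the prefix length fixed as $n$ grows. How many gates are needed before the entire string is close to independent coin flips?

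\section{Appendix}

\subsection{Proof of Lemma \ref{Mixing}} \label{MixProof}

For a random function $u$ and $A\subseteq S$, put $\hat u(A)=\E\prod_{y\in A}(u(y)-p)$. With the convention $0^0=1$, call $u$ \emph{$R$-mixed} if
\[
|\hat u(A)|\le p^{|A|}(|A|/R)^{8|A|}\qquad\text{for all }A\subseteq S.
\]
This is automatic when $|A|\ge R$, because $|u(y)-p|\le p$.

By \eqref{centered}, every node has mean $p$ on $S$. A gate turns covariances $c_1,c_2\in[0,1/10]$ into
\begin{equation}\label{paircontract}
p^2(c_1+c_2)+c_1c_2\le0.87\max(c_1,c_2).
\end{equation}
So every node has covariances in $[0,1/10]$, and every node is $2$-mixed.

Put $\beta=1.0005$. We claim that if the children $u,u'$ of a node $v$ are $R$-mixed, then $v$ is $\beta R$-mixed. Let $a=|A|$. The cases $a\le1$ and $a\ge\beta R$ are immediate. The case $a=2$ follows from \eqref{paircontract}, since $0.87\beta^{16}<1$.

Suppose $3\le a<\beta R$. Expand \eqref{centered} over $A$. For $B\cup B'=A$ we have $|B\triangle B'|+|B|+|B'|=2a$ and $a\le|B|+|B'|\le2a$. Therefore
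\begin{align*}
|\hat v(A)|&\le\sum_{B\cup B'=A}p^{|B\triangle B'|}\,|\hat u(B)|\,|\hat u'(B')|\\
&\le p^{2a}\Big(\frac{a}{\beta R}\Big)^{8a}\beta^{16a}\Big(\sum_{B\subseteq A}(|B|/a)^{8|B|}\Big)^2.
\end{align*}
Now $(b/a)^b\le2^{-\min(b,a-b)}$ for $0\le b\le a$. This is clear for $b\le a/2$. For $b\ge a/2$ it follows from $1+t\ge2^t$ on $[0,1]$, with $t=(a-b)/b$. The last sum is thus at most $2(1+2^{-8})^a$. Hence the ratio of $|\hat v(A)|$ to the required bound is at most
\[
4\big(p\,(1+2^{-8})^2\beta^{16}\big)^a\le4\,(0.628)^3<1.
\]
This proves the claim.

By induction, a node whose leaves all lie at least $d$ steps below it is $2\beta^d$-mixed. The root $v$ is therefore $s^2$-mixed. Its density with respect to the product law, at a pattern $(b_y)_{y\in S}$, is
\[
\sum_{A\subseteq S}\hat v(A)\prod_{y\in A}\frac{b_y-p}{p(1-p)}.
\]
Each factor in the product has absolute value at most $p^{-2}$. So the density differs from $1$ by at most $(1+s^{-8}/p)^s-1\le1/s$. \done

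\subsection{Glossary of Terms}

$F_k$ := the Boolean functions of $k$ variables, or the strings of length $2^k$.

$I(x)$, $L(x)$ := the least circuit size and the least formula size consistent with $x$.

$\mu_{m,g}$ := the law of the string computed by a uniform circuit with $m$ inputs and $g$ gates.

$p,\ \gamma,\ \kappa$ := $(\sqrt5-1)/2$, $\ \sqrt5-2$, $\ (1+p^2)^{-2}$.

$\Phi_t(\rho)$ := the law at the root of a NAND Yule tree of age $t$ with leaves drawn from $\rho$.

$\Psi(w)$ := the law on $F_k$ with variable weights $w$, constructed in lemma \ref{Unstable}.

$P_\tau$ := the measure on infinite sequences whose prefixes have laws $\E\Psi(\tau W)$.

$\sigma(w)$ := the scale in the tail bound for formula size under $\Psi(w)$.

\end{document}
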